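# The Price of Being Model-Free: Optimal Query Complexity of Forecasting Quantum Dynamics

Claude

*Autonomous unpublished manuscript*

**Abstract.** Quantum next generation reservoir computing prepares future states of an unknown unitary dynamics from oracles for its past states. We ask how many queries this task requires, and how many are spent only because no model is available. Both answers depend on the *gain* $\Lambda$, the $\ell_1$ norm of a scalar linear filter that predicts the trajectory from its last $L$ states. When the energy distribution is known, the least gain equals the query complexity, up to constant factors in cost and error. Nonlinear features therefore cannot outperform a linear filter. When only $\Lambda$ and $L$ are known, the complexity at constant accuracy is $\widetilde\Theta(\Lambda^2\log L)$, for long training records and $L$ at least quasi-polynomial in $\Lambda$. The price of being model-free is thus quadratic. The optimal algorithm involves no condition number, and its query count is independent of the Hilbert space dimension. We also find the exact exponential rate at which the cost grows with the forecast horizon under an energy bound.

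## I. Motivation and Introduction

A quantum computer that can prepare past states of a system may be able to prepare its future states without learning the Hamiltonian. Sornsaeng, Dangniam and Chotibut [1] proposed an algorithm for this task. Here we determine the complexity of the task itself. We first recall their proposal, then introduce the quantity that controls every forecasting algorithm.

**Quantum next generation reservoir computing (QNG-RC).** Following the classical method of Ref. [2], QNG-RC regresses the state $\tau$ steps ahead on tensor products of delayed states. With $T$ training pairs, each predicted state costs $\widetilde O(\kappa^2\kappa_WT)$ queries, where $\kappa$ and $\kappa_W$ are the condition numbers of the regularized feature matrix and the weight matrix. Iterating one-step predictions has exponential cost. These bounds describe one regression. They leave open whether the nonlinear features, the condition numbers and the exponential growth are necessary.

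**Linear filters.** Let $s_k=U^ks_0$ be a trajectory of unit vectors in $\mathbb C^D$, with the present at time $0$. Write $U^{-1}=\sum_z z\Pi_z$. The *spectral measure* $\nu(z)=\|\Pi_zs_0\|^2$ is the energy distribution of the state, viewed on the unit circle. A *filter* is a polynomial $a(z)=\sum_k a_kz^k$. Its *gain* is $\|a\|_1=\sum_k|a_k|$, it has *memory* $L$ if its degree is below $L$, and its error is

$$
\operatorname{err}(a)=\Big\|s_\tau-\sum_k a_ks_{-k}\Big\|=\|1-z^\tau a(z)\|_{L^2(\nu)}. \tag{1}
$$

**The price of being model-free.** We show that every $q$-query forecaster, even one designed for a known $\nu$, implies a filter of gain at most $2q$ and at most twice the error. A model-free algorithm has to compete with this filter without knowing it. We prove that competing with all filters of gain $\Lambda$ and memory $L$ takes $\widetilde\Theta(\Lambda^2\log L)$ queries. The upper bound trains on independent one-query experiments. The lower bound allows arbitrary coherent processing, so coherent training gives no polynomial advantage in the worst case.

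**Related works.** Quantum Krylov methods [3, 4] express future states as combinations of preparable states, using a known Hamiltonian. Dynamic mode decomposition [5] and the recent transfer-tensor analysis of Peng *et al.* [6] forecast observables or reduced dynamics. Competing with an unknown linear filter is a classical idea in statistics [7, 8], and an $\ell_1$ norm also governs the query cost of evaluating a given kernel expansion [9]. We know of no earlier matching bounds for preparing future states from trajectory oracles.

Our algorithm combines linear combinations of unitaries [10], fixed-point amplification [11], sine-window phase estimation [12] and a generalization bound of Srebro, Sridharan and Tewari [13]. The converse for known $\nu$ uses the hybrid argument [14].

The main difficulty is the model-free lower bound. Sample-to-query lifting [15, 16] loses a square root, which is the entire effect we wish to prove. The standard fact that $2q$-wise independence fools $q$ queries [17] requires far more independence than our instances have. We show that much less suffices when the amplitudes depend smoothly on many independent sources. The proof tracks the degree of the algorithm's state, as Ref. [18] does for a different problem.

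Our result on the horizon uses classical tools of linear prediction. Predictors for band-limited sequences [19] and trade-offs between gain and time advance [20] are well studied. We obtain a sharp rate that applies to all quantum algorithms.

## II. Method and Results

All proofs are in the Supplementary Material.

**Input and target assumptions.** A *record* is a finite set $\mathcal R$ of nonnegative lags. As in Ref. [1], the data are supplied by an oracle

$$
\mathcal O=\sum_{k\in\mathcal R}O_k\otimes|k\rangle\langle k|,\qquad O_k|0\rangle=s_{-k}.
$$

A query is a possibly controlled use of $\mathcal O$ or $\mathcal O^\dagger$. An algorithm has *error* $\epsilon$ on a trajectory if its output $\rho$ is within trace distance $\epsilon$ of $|s_\tau\rangle\langle s_\tau|$ for every choice of the unitaries $O_k$. The horizon $\tau\ge1$ is given.

**Prediction phase.** We begin with a known spectral measure. The eigenvectors of $U$ remain unknown.

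**Theorem 1.** *Fix a record and a spectral measure $\nu$.*

*(a) A known filter supported on the record, with gain at most $\Lambda$ and error at most $\epsilon\le1/2$, gives an algorithm with error $\epsilon+\delta$ and $O(\Lambda\log(2/\delta))$ queries, for any $\delta\in(0,1)$.*

*(b) Let $D\ge|\operatorname{supp}\nu|+2$. If a $q$-query algorithm has error $\epsilon$ on every trajectory in $\mathbb C^D$ with spectral measure $\nu$, then some filter supported on the record has gain at most $2q$ and error at most $2\epsilon$.*

Part (b) covers every feature map and every coherent regression, including QNG-RC with any degree and number of delays.

**Training phase.** Now let $\nu$ be unknown. Suppose the record contains *training windows* of length $T$, meaning the lags $t+k$ and $t+\tau+k$ for $0\le k<T$ and some $t\ge0$. These are the targets and inputs of the skipping-ahead scheme of Ref. [1]. One training round has three steps.

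1. With one query, prepare
$$
\frac1{\sqrt2}\sum_{k=0}^{T-1}w_k|k\rangle\big(|0\rangle|s_{-t-k}\rangle+|1\rangle|s_{-t-\tau-k}\rangle\big),\qquad w_k=\sqrt{\tfrac2{T+1}}\sin\tfrac{\pi(k+1)}{T+1}.
$$
2. Pad the clock register to dimension $M\ge2T$. Measure it in the Fourier basis $M^{-1/2}\sum_k\zeta^k|k\rangle$, obtaining an $M$th root of unity $\zeta$.
3. Measure the qubit in the Pauli $X$ or $Y$ basis, each with probability $1/2$. Let $y$ be the outcome multiplied by $2$ or $2\mathrm i$, respectively.

Put $A_k=\sum_l w_lw_{l+k}$, with $w$ extended by zero. After $n$ rounds, let $\hat b_k$ be the sample mean of $y\zeta^k/A_k$, and let $\|a\|_n^2$ be the sample mean of $|a(\zeta)|^2$. Output a minimizer $\hat a$ of

$$
\widehat E(a)=1-2\operatorname{Re}\sum_{k<L}a_k\hat b_k+\|a\|_n^2 \tag{2}
$$

over filters of memory $L$ and gain at most $\Lambda$. This is a convex program whose size does not involve $D$.

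**Theorem 2.** *Let $\Lambda\ge1$ and $\gamma,\delta\in(0,1/2)$, and put $n_0=\Lambda^2\gamma^{-4}\log(2L/\delta)$. Suppose $T\ge C\Lambda L/\gamma^2$, where $C$ is an absolute constant. After $n=O(n_0\log^3n_0)$ rounds, with probability at least $1-\delta$,*

$$
\operatorname{err}(\hat a)\le\min\{\operatorname{err}(a):\ \deg a<L,\ \|a\|_1\le\Lambda\}+\gamma .
$$

*If only $T\ge4L$, a modified objective gives the same guarantee with $O(\Lambda^2n_0)$ rounds.*

The trained filter is classical and remains valid at every later time. At constant accuracy, each forecast then costs $O(\Lambda)$ queries to the latest $L$ states.

Theorems 1 and 2 give a universal forecaster. Suppose any algorithm designed for $\nu$ attains a small error $\epsilon$ with $q$ queries to the last $L$ states. Then, for fixed $\gamma$, ours attains error $2\epsilon+\gamma$ with $\widetilde O(q^2\log L)$ queries and training windows of length $O(qL)$, without knowing $\nu$.

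**Optimality.** Our main result is that the squaring cannot be avoided.

**Theorem 3.** *For every $\epsilon\in(0,1/2]$ there are $c,C>0$ with the following property. Let $\Lambda\ge C$ and $L\le H$, and put $X=\Lambda\log(H+\tau)$. Assume $\log L\ge C\log^2X$ and $D\ge3X^{16}$. Consider any algorithm making at most*

$$
c\,\frac{\Lambda^2\log L}{\log X}
$$

*queries to the complete record $\{0,\dots,H-1\}$. There is a trajectory that admits a filter of memory $L$, gain at most $\Lambda$ and error at most $\epsilon$, and an oracle for it, on which the output satisfies $\langle s_\tau|\rho|s_\tau\rangle\le1/\Lambda$.*

Suppose the record contains the training windows, $H+\tau\le L^{O(1)}$, and $\log L$ exceeds a large multiple of $\log^2\Lambda$. Theorems 1–3 then show that the model-free complexity at constant accuracy is

$$
\widetilde\Theta(\Lambda^2\log L),
$$

where the tilde hides only powers of $\log(\Lambda\log L)$. The same trajectories cost $O(\Lambda)$ queries when $\nu$ is known. The hard instances need only $O(\log X)$ qubits, and their possible energies are fixed in advance.

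**Growth with the horizon.** Fix $\alpha\in(0,\pi)$ and $\epsilon\in(0,1/2)$. Suppose we know only that $\nu$ is supported on $\Gamma_\alpha=\{e^{\mathrm i\omega}:|\omega|\le\alpha\}$. Let $q_\alpha(\tau)$ be the least number of queries that achieves error $\epsilon$ on all such trajectories, in every dimension, using a finite record of our choice.

**Theorem 4.** *As $\tau\to\infty$,*

$$
q_\alpha(\tau)=\exp\big[(\pi\tan(\alpha/2)+o(1))\,\tau\big].
$$

Thus the exponential cost met by iterated prediction in Ref. [1] is unavoidable in the worst case, however long the record. For a Hamiltonian of norm at most $E$ sampled with step $\Delta t$, we have $\alpha=E\Delta t$. The rate per unit time therefore decreases only to $\pi E/2$ as $\Delta t\to0$.

This is consistent with the very long forecasts obtained for small systems in Ref. [1]. If only $r$ levels $z_i$ are populated, the filter $a_k=L^{-1}\sum_i z_i^{-\tau-k}$, $k<L$, has error $o(1)$ as $L\to\infty$. By Cauchy–Schwarz its gain is at most $\sqrt r+o(1)$, uniformly in $\tau$.

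## III. Conclusion and Outlooks

The gain of a scalar filter determines the cost of forecasting a unitary trajectory. Knowing the energy distribution makes that cost linear in the gain, and not knowing it makes the cost quadratic. In the second case, measuring the clock register and solving a classical regression is optimal up to logarithms.

Our bounds match at constant accuracy, and we have not optimized the dependence on $\gamma$. For training windows of length only $O(L)$, the exponent of $\Lambda$ lies between $2$ and $4$ and remains open. The hard dynamics also have random eigenvectors, so our lower bounds do not cover a promise of locality.

---

# Supplementary Material

## S1. Forecasting with a known spectral measure

For $s\perp|0\rangle$, define

$$
R(s)=I-(|0\rangle-s)(|0\rangle-s)^\dagger .
$$

This is a contraction when $\|s\|\le1$. For unit $s$ it is a reflection exchanging $|0\rangle$ and $s$, and $\|R(s)-R(s')\|\le\sqrt2\|s-s'\|$ for unit $s,s'$. All our lower bounds use trajectories orthogonal to $|0\rangle$ and the oracles $O_k=R(s_{-k})$.

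**Lemma S1 (Exchange).** *Let $f$ be a unit vector in the span of the trajectory, and let $f'$ be a unit vector orthogonal to that span and to $|0\rangle$. Let $W$ exchange $f$ and $f'$ and fix their orthogonal complement. Put $\eta=\max_{k\in\mathcal R}|\langle f|s_{-k}\rangle|$. The outputs of a $q$-query algorithm on $(s_k)$ and $(Ws_k)$ are within trace distance $2q\eta$.*

*Proof.* Each recorded state moves by at most $\sqrt2\eta$, so the two oracles differ by at most $2\eta$ in norm. Purify the algorithm and replace its queries one at a time. ∎

The trajectory $(Ws_k)$ is generated by $WUW^\dagger$ and has the same spectral measure as $(s_k)$.

### Proof of Theorem 1

(a) Prepare the index state with amplitudes $\sqrt{|a_k|/\|a\|_1}$, apply the phases of the $a_k$, query $\mathcal O$, and undo the index preparation. The branch with index zero is $\sum_ka_ks_{-k}/\|a\|_1$, whose norm is at least $1/(2\Lambda)$. After normalization it is within trace distance $\epsilon$ of $s_\tau$. Fixed-point amplification [11] prepares a branch of norm at least $b$ to error $\delta$ with $O(b^{-1}\log(2/\delta))$ calls, which gives the claim.

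(b) Choose a trajectory orthogonal to $|0\rangle$ with spectral measure $\nu$. Its span has dimension $|\operatorname{supp}\nu|$, so there is room for $f'$. Let $x$ be the point nearest to $s_\tau$ in the compact convex set

$$
K=\Big\{\sum_{k\in\mathcal R}a_ks_{-k}:\|a\|_1\le2q\Big\}.
$$

Put $d=\|s_\tau-x\|$. We may assume $d>0$ and take $f=(s_\tau-x)/d$. The point $x$ maximizes $\operatorname{Re}\langle f|\cdot\rangle$ over $K$, and this maximum is $2q\eta$. Hence

$$
\beta:=|\langle f|s_\tau\rangle|\ge d+2q\eta .
$$

The targets $s_\tau$ and $Ws_\tau$ have inner product $1-\beta^2$, so their trace distance is at least $\beta$. Correctness on both trajectories and Lemma S1 give $\beta\le2\epsilon+2q\eta$. Therefore $d\le2\epsilon$. ∎

## S2. Learning the filter

We use Theorem 1 of Ref. [13] with the loss $x\mapsto x^2$. Completing the square in its conclusion gives the following form.

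**Lemma S2 ([13]).** *Let $\mathcal F$ be a class of real functions bounded in modulus by $B$, with worst-case Rademacher complexity $\mathfrak R_n$ on $n$ points. For $n$ independent samples from $\mu$, with probability at least $1-\delta$, every $f\in\mathcal F$ satisfies*

$$
\|f\|_{L^2(\mu)}\le\|f\|_n+O\Big(\mathfrak R_n\log^{3/2}n+B\sqrt{\log(1/\delta)/n}\Big).
$$

### Proof of Theorem 2

After the system is discarded, the clock and the qubit are in the mixture over $z\sim\nu$ of the product states

$$
\Big(\sum_kw_kz^k|k\rangle\Big)\otimes\frac{|0\rangle+z^\tau|1\rangle}{\sqrt2}.
$$

Given $z$, the outcomes $\zeta$ and $y$ are thus independent, and $\mathbb E[y\mid z]=z^\tau$. The probability of $\zeta$ is $M^{-1}|\sum_lw_l(z\bar\zeta)^l|^2$. Since $M\ge2T$, this gives $\mathbb E[\zeta^k\mid z]=A_kz^k$ for $0\le k<T$.

The sine window has $A_1=\cos(\pi/(T+1))$, so

$$
\mathbb E|\zeta-z|^2=2-2A_1\le\pi^2/T^2. \tag{S1}
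$$

The distance between $w$ and its shift by $k$ is $\sqrt{2-2A_k}$, which is at most $\pi k/T$ by the triangle inequality. Hence $A_k\ge1/2$ for $k<L\le T/4$. It follows that $\hat b_k$ is an unbiased estimate of $b_k=\int z^{\tau+k}d\nu$, with summands bounded by $4$.

Abbreviate $\|\cdot\|_{L^2(\nu)}$ to $\|\cdot\|_\nu$. By Eq. (1),

$$
\operatorname{err}(a)^2=1-2\operatorname{Re}\sum_ka_kb_k+\|a\|_\nu^2 .
$$

Let $\mu$ be the law of $\zeta$. Every feasible filter satisfies $|a(\zeta)-a(z)|\le\Lambda L|\zeta-z|$, so Eq. (S1) gives $|\|a\|_\mu-\|a\|_\nu|\le\pi\Lambda L/T$.

The real parts of feasible filters form a class that also contains their imaginary parts. Its Rademacher complexity on any points $\zeta_1,\dots,\zeta_n$ is

$$
\Lambda\,\mathbb E_\sigma\max_{k<L}\Big|\frac1n\sum_i\sigma_i\zeta_i^k\Big|=O\Big(\Lambda\sqrt{\log(2L)/n}\Big).
$$

Let $a^*$ be a feasible filter of least error. For a large absolute constant $C'$, put

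$$
\Delta=C'\Lambda\log^{3/2}n\,\sqrt{\log(2L/\delta)/n}+\pi\Lambda L/T .
$$

With probability at least $1-\delta$, all of the following hold:

- $|\sum_ka_k(\hat b_k-b_k)|\le\Delta$ for all feasible $a$, by Hoeffding's inequality and a union bound over $k$;
- $\|a\|_\nu\le\|a\|_n+\Delta$ for all feasible $a$, by Lemma S2;
- $\|a^*\|_n\le\|a^*\|_\nu+\Delta$, by Bernstein's inequality for $|a^*(\zeta)|^2\in[0,\Lambda^2]$.

Write $e_*=\operatorname{err}(a^*)\le1$ and $\hat e=\operatorname{err}(\hat a)$. Since $\|a^*\|_\nu\le2$ and $\|\hat a\|_\nu\le1+\hat e$,

$$
\hat e^2-2\Delta(1+\hat e)-2\Delta\le\widehat E(\hat a)\le\widehat E(a^*)\le e_*^2+6\Delta+\Delta^2 .
$$

For $\Delta\le1$ this gives $(\hat e-\Delta)^2\le e_*^2+12\Delta$, and so $\hat e\le e_*+5\sqrt\Delta$. The stated $n$ and $T$ make $\Delta\le\gamma^2/25$.

For $T\ge4L$, estimate each moment $\int z^kd\nu$, $k<L$, by the sample mean of $\zeta^k/A_k$. Substitute these estimates and their conjugates into the expansion of $\|a\|_\nu^2$, and use the result in place of $\|a\|_n^2$ in Eq. (2). By Hoeffding's inequality, the objective is then uniformly within $O(\Lambda^2\sqrt{\log(2L/\delta)/n})$ of $\operatorname{err}(a)^2$. Taking $n=O(\Lambda^2n_0)$ makes this at most $\gamma^2/2$. ∎

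## S3. The model-free lower bound

We build the populations from a random filter, so that this filter is accurate by construction. We then show that the oracle is indistinguishable from one with independent populations, whose future cannot be predicted.

### A. Limited independence fools state-preparation queries

Let $\xi=(\xi_{li})$ be an $m\times N$ array of finitely valued random variables. We compare two laws with the same marginals on single entries.

- Under the *product law*, all entries are independent.
- Under the *planted law*, the rows are independent and each row is $(2j+2)$-wise independent.

Let $v_i\in\mathbb R^2$ be a unit vector determined by column $i$. For orthonormal vectors $|0\rangle,|i,1\rangle,|i,2\rangle$, put

$$
\Psi=N^{-1/2}\sum_{i=1}^N\big(v_{i1}|i,1\rangle+v_{i2}|i,2\rangle\big).
$$

On $L^2$ of the product law, let $\partial_{li}$ subtract the average over $\xi_{li}$. These operators are commuting orthogonal projections. Let $\mathcal V_i$ be the complex span of the two centered components of $v_i$.

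**Lemma S3.** *Suppose $\|\partial_{li}\varphi\|^2\le\iota\|\varphi\|^2$ for all $l,i$ and all $\varphi\in\mathcal V_i$. For any circuit making $Q$ controlled calls to $R(\Psi)$, the acceptance probabilities under the two laws satisfy*

$$
\big|\sqrt{P_{\rm planted}}-\sqrt{P_{\rm product}}\big|\le(2Q+1)\chi,\qquad
\chi=\frac{4Q^2}{\sqrt N}+\sqrt{m\binom{2Q}{j}\iota^j}.
$$

*Proof.* Write the purified states as $\psi_t=B_t\mathsf R\psi_{t-1}$, where the $B_t$ are fixed unitaries and $\mathsf R$ is the controlled call. Until Step 3, norms of functions of $\xi$ are $L^2$ norms under the product law.

*Step 1: the state is nearly affine in each $v_i$.* Fix $\xi$ and replace $v_i$ by $xv_i$, with $0\le x\le1$. Then $\mathsf R$ remains a contraction, and its derivatives in $x$ satisfy $\|\mathsf R'\|\le\sqrt{8/N}$ and $\|\mathsf R''\|\le2/N$. The product rule bounds the second derivative of $\psi_t$ by $8Q^2/N$. By Taylor's theorem at $x=0$, the state $\psi_t$ is pointwise within $4Q^2/N$ of a function affine in $v_i$.

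Let $\mathsf P_i$ act on column $i$ as the orthogonal projection onto $\mathbb C1\oplus\mathcal V_i$, and let $\mathsf P=\prod_i\mathsf P_i$. The factors commute, so

$$
\|(I-\mathsf P)\psi_t\|^2\le\sum_i\|(I-\mathsf P_i)\psi_t\|^2\le16Q^4/N .
$$

*Step 2: the state nearly has low degree in each row.* Say that a function has *row degree* at most $d$ if it is a sum of terms, each depending on at most $d$ entries of every row. Let $\Pi$ be the orthogonal projection onto functions of row degree at most $j-1$. On the joint eigenspaces of the $\partial_{li}$ one checks that

$$
I-\Pi\le\sum_{l=1}^m\sum_{|A|=j}\partial_{lA},\qquad\partial_{lA}=\prod_{i\in A}\partial_{li}.
$$

The state $\psi_t$ is a polynomial of degree at most $2Q$ in the $v_i$. Hence there is an orthogonal decomposition $\mathsf P\psi_t=\sum_{|S|\le2Q}f_S$, where the coordinates of $f_S$ lie in $\bigotimes_{i\in S}\mathcal V_i$.

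The function $\partial_{lA}f_S$ vanishes unless $A\subseteq S$. In that case its squared norm is at most $\iota^j\|f_S\|^2$, because operator norms multiply under tensor products. It depends only on the columns in $S$ and is centered in each, so these functions are orthogonal for distinct $S$. Therefore

$$
\|(I-\Pi)\mathsf P\psi_t\|^2\le m\binom{2Q}{j}\iota^j .
$$

Thus $\tilde\psi_t=\Pi\mathsf P\psi_t$ satisfies $\|\tilde\psi_t-\psi_t\|\le\chi$, and $\tilde\psi_0=\psi_0$.

*Step 3: transfer to the planted law.* The defect $e_t=\tilde\psi_t-B_t\mathsf R\tilde\psi_{t-1}$ has norm at most $2\chi$ under the product law. The entries of $\mathsf R$ have row degree at most $2$, so the pointwise squared norm of $e_t$ has row degree at most $2j+2$. Its expectation is therefore the same under both laws.

Since $\mathsf R$ is unitary for every $\xi$, summing the defects gives $\|\tilde\psi_Q-\psi_Q\|\le2Q\chi$ under the planted law. The accepting component of $\tilde\psi_Q$ also has the same $L^2$ norm under both laws. The triangle inequality completes the proof. ∎

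### B. Lags with independent residues

Let $p_1,\dots,p_N$ be the first $N\ge3$ odd primes, so that $p_i\le N^2$.

**Lemma S4.** *If $L\ge N^{7J}$, there is a distribution of $k\in\{0,\dots,L-1\}$ under which any $J$ of the residues $k\bmod p_i$ are independent and uniform.*

*Proof.* Let $\Theta$ be the set of roots of unity whose order is a product of at most $J$ distinct $p_i$, including the root $1$. It suffices to arrange $\mathbb E\theta^k=0$ for all $\theta\in\Theta\setminus\{1\}$.

We have $|\Theta|\le N^{3J}$, and the ratio of two elements has order at most $N^{4J}$. The matrix with entries $L^{-1}\sum_{k<L}(\theta\bar\theta')^k$ thus equals $I+E$, where the entries of $E$ have modulus at most $N^{4J}/(2L)$. Hence $\|E\|_{1\to1}\le1/2$.

Let $\mathbf e$ be the coordinate vector of the root $1$, and let $c=(I+E)^{-1}\mathbf e$. Then $\|c-\mathbf e\|_1\le1$, so

$$
\varpi(k)=L^{-1}\operatorname{Re}\sum_\theta c_\theta\bar\theta^k\ge0 .
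$$

Since $\Theta$ is closed under conjugation, $\sum_k\varpi(k)\theta^k=\mathbf e_\theta$ for every $\theta\in\Theta$. Thus $\varpi$ is the required distribution. ∎

### C. Proof of Theorem 3

Implied constants depend only on $\epsilon$, and $C$ is taken sufficiently large. Set

$$
m=\lfloor\Lambda^2\rfloor,\qquad N=\lceil X^{16}\rceil,\qquad j=\Big\lfloor\frac{\log L}{28\log N}\Big\rfloor .
$$

Then $D\ge2N+1$, $j\ge10\log_2X$, $L\ge N^{7(2j+2)}$ and $mj\le X^2$.

*Energies.* Fix primitive $p_i$th roots of unity $z_i$ such that

$$
\Big|\frac1N\sum_iz_i^k\Big|\le N^{-1/4}\qquad(1\le k<H+\tau). \tag{S2}
$$

To see that they exist, choose them independently and uniformly. The mean of $z_i^k$ is $1$ if $p_i$ divides $k$, and $-1/(p_i-1)$ otherwise. The mean of the average is thus $O((\log k+\log N)/N)$. Hoeffding's inequality and a union bound show that Eq. (S2) fails with probability at most $4\exp(X-\Omega(\sqrt N))<1$.

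*The two laws.* Under the product law, let $\xi_{li}$ be a uniform $p_i$th root of unity. Under the planted law, draw $k_1,\dots,k_m$ independently from Lemma S4 with $J=2j+2$, and set $\xi_{li}=z_i^{\tau+k_l}$. In both cases put

$$
G_i=m^{-1/2}\sum_l\xi_{li},\qquad g(x)=\max\{0,\,1-|x-1|/\epsilon\}.
$$

The summands have modulus one and satisfy $\mathbb E\xi_{li}=\mathbb E\xi_{li}^2=0$. By Lindeberg's theorem, $G_i$ converges in law to a standard complex Gaussian $G$ as $m\to\infty$, uniformly in $p_i$.

Fix an even integer $r$ such that $\vartheta=\pi/(4r+2)$ satisfies $\sin^2\vartheta<\mathbb Eg(G)^2/4$. Define

$$
g_i=\kappa_ig(G_i),\qquad v_i=\Big(g_i,\sqrt{1-g_i^2}\Big),
$$

where the constant $\kappa_i>0$ is chosen so that $\mathbb Eg_i^2=\sin^2\vartheta$. The $\kappa_i$ converge uniformly to a limit in $(0,1/2)$.

The limiting law of $v_i$ has a nondegenerate circular arc as its support, so its covariance matrix is nonsingular. For large $m$, the least eigenvalue of the covariance of $v_i$ is therefore bounded below, uniformly in $i$. Also $\kappa_i\le1/2$, so changing one entry $\xi_{li}$ moves $v_i$ by at most $2/(\epsilon\sqrt m)$. The hypothesis of Lemma S3 thus holds with $\iota=K_\epsilon/m$ for a constant $K_\epsilon\ge1$.

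*Trajectories.* Put $Y=N^{-1}\sum_ig_i^2$. The columns are pairwise independent under both laws. By Chebyshev's inequality, the event

$$
\mathcal E=\{|Y-\sin^2\vartheta|\le N^{-1/4}\}
$$

has probability at least $1-N^{-1/2}$ under either law. On $\mathcal E$, let $\phi=(NY)^{-1/2}\sum_ig_i|i,1\rangle$.

Let $Z$ multiply each $|i,1\rangle$ by $z_i$ and fix the remaining basis vectors. Let $V$ be an independent Haar-random unitary fixing $|0\rangle$. The trajectory is

$$
s_k=VZ^{-k}\phi .
$$

Under the planted law, the filter $a(z)=m^{-1/2}\sum_lz^{k_l}$ has memory $L$ and gain $\sqrt m\le\Lambda$. It satisfies $z_i^\tau a(z_i)=G_i$, and level $z_i$ is populated only if $|G_i-1|<\epsilon$. Hence every planted trajectory on $\mathcal E$ satisfies the promise of the theorem.

Fix a $q$-query algorithm. On $\mathcal E$, let $\rho_V$ be its output and put $\mathsf F(\xi)=\mathbb E_V\langle s_\tau|\rho_V|s_\tau\rangle$. Set $Q=(4r+1)(q+1)$. For small enough $c$, the assumed bound on $q$ gives $Q\le j/(4e\iota)\le X^2$.

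*Product trajectories are unpredictable.* Under the product law, the $g_i^2\in[0,1]$ are independent and have a common mean. By Eq. (S2), Hoeffding's inequality and a union bound, with probability $1-O(X^{-2})$ the event $\mathcal E$ holds and

$$
\eta:=\max_{0\le k<H}|\langle s_\tau|s_{-k}\rangle|
=\max_{0\le k<H}\frac{|\sum_ig_i^2z_i^{\tau+k}|}{NY}=O(X^{-4}).
$$

Let $W_i$ exchange $Z^{-\tau}\phi$ and $|i,2\rangle$. Replacing $V$ by $VW_i$ preserves its distribution and changes the target to $V|i,2\rangle$. Lemma S1 gives

$$
\mathsf F(\xi)\le\mathbb E_V\langle i,2|V^\dagger\rho_VV|i,2\rangle+2q\eta .
$$

Averaging over $i$ yields $\mathsf F(\xi)\le1/N+2q\eta$. Consequently,

$$
\mathbb E_{\rm product}[\mathsf F\,1_{\mathcal E}]=O(X^{-2}). \tag{S3}
$$

*Simulating the record.* Let $\Pi_1=\sum_i|i,1\rangle\langle i,1|$ and

$$
\mathcal G=(2|\Psi\rangle\langle\Psi|-I)(I-2\Pi_1).
$$

This Grover iterate costs two calls to $R(\Psi)$ and maps $|0\rangle$ to $-|0\rangle$. Since $r$ is even,

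$$
\mathcal G^rR(\Psi)\mathcal G^{-r}=R(\mathcal G^r\Psi),
$$

which costs $4r+1$ calls. The overlap of $\mathcal G^r\Psi$ with $\phi$ is $\sin((2r+1)\arcsin\sqrt Y)$. On $\mathcal E$, the displayed operator is therefore within $O(N^{-1/4})$ of $R(\phi)$.

Conjugating by $VZ^k$, with $k$ read from the index register, simulates a query to the same accuracy. Conjugating by $VZ^{-\tau}$ simulates $R(s_\tau)$.

Now run the algorithm with simulated queries, apply the simulated $R(s_\tau)$ to its output, and accept on outcome $|0\rangle$. This circuit makes $Q$ calls to $R(\Psi)$. Under either law, its acceptance probability, averaged over $V$, is

$$
\mathbb E[\mathsf F\,1_{\mathcal E}]+O(QN^{-1/4})=\mathbb E[\mathsf F\,1_{\mathcal E}]+O(X^{-2}).
$$

*Comparing the laws.* We have $\binom{2Q}{j}\iota^j\le(2eQ\iota/j)^j\le2^{-j}\le X^{-10}$. Hence $\chi\le5X^{-4}$ and $(2Q+1)\chi=O(X^{-2})$.

For each $V$, Lemma S3 gives $P_{\rm planted}\le2P_{\rm product}+O(X^{-4})$. Averaging over $V$ and using Eq. (S3), we obtain

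$$
\mathbb E_{\rm planted}[\mathsf F\,1_{\mathcal E}]=O(X^{-2}).
$$

Since $\mathcal E$ has probability at least $1/2$, some planted trajectory on $\mathcal E$ has $\langle s_\tau|\rho|s_\tau\rangle=O(X^{-2})$. This is at most $1/\Lambda$ when $C$ is large. ∎

## S4. Growth with the horizon

For $\beta\in(0,\pi)$, let $u_\beta$ be the harmonic measure in the unit disc of the arc complementary to $\Gamma_\beta$. Write $u_\beta=\operatorname{Re}h_\beta$ with $h_\beta$ analytic. By the Poisson formula, its minimum over $|z|\le x<1$ is attained at $z=x$, and

$$
u_\beta(x)=\frac2\pi\arctan\Big(\frac{1-x}{1+x}\cot\frac\beta2\Big)\sim\frac{1-x}{\pi\tan(\beta/2)}\qquad(x\to1). \tag{S4}
$$

### Proof of Theorem 4

*Upper bound.* Fix $\lambda>\pi\tan(\alpha/2)$, and choose $\beta>\alpha$ with $\lambda>\pi\tan(\beta/2)$. By Eq. (S4), some $x\in(0,1)$ has $b:=\lambda u_\beta(x)+\log x>0$. Choose $\sigma<1$ close enough to $1$ that $\lambda u_\beta(\sigma z)\le b/2$ on $\Gamma_\alpha$. These choices do not depend on $\tau$.

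Let $F(z)=\exp(-\lambda\tau h_\beta(\sigma z))$, and let $F_<$ be the sum of its Taylor terms of degree below $\tau$. Cauchy's estimate on $|z|=x$ gives $\|F_<\|_1\le\tau e^{-b\tau}$. The function

$$
a(z)=z^{-\tau}\big(1-F_<(z)/F(z)\big)
$$

is a power series, and $|1-z^\tau a(z)|\le\tau e^{-b\tau/2}$ on $\Gamma_\alpha$.

Since $|1/F|\le e^{\lambda\tau}$ on $|z|<1/\sigma$, the $k$th coefficient of $1/F$ has modulus at most $\sigma^ke^{\lambda\tau}$. Hence $\|a\|_1=O(e^{\lambda\tau})$. A sufficiently long truncation of $a$ is a filter with error $o(1)$ for every $\nu$ on $\Gamma_\alpha$. Theorem 1(a) gives $q_\alpha(\tau)=O(e^{\lambda\tau})$.

*Lower bound.* Put $q=q_\alpha(\tau)$ and fix a record that achieves it. By Theorem 1(b), every finitely supported $\nu$ on $\Gamma_\alpha$ admits a filter on this record with gain at most $2q$ and error at most $2\epsilon$. The error depends on finitely many moments of $\nu$, so Carathéodory's theorem extends this to all probability measures on $\Gamma_\alpha$.

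The squared error is convex in $a$ and linear in $\nu$. The minimax theorem therefore gives one filter with

$$
\|a\|_1\le2q,\qquad\sup_{\Gamma_\alpha}|1-z^\tau a(z)|\le2\epsilon<1. \tag{S5}
$$

Suppose $2q\le e^{\lambda\tau}$ for infinitely many $\tau$, where $0<\lambda<\pi\tan(\alpha/2)$. Then $|a|\le2$ on $\Gamma_\alpha$ and $|a|\le e^{\lambda\tau}$ on the circle. Subharmonicity of $\log|a|$ gives

$$
|z^\tau a(z)|\le2e^{\tau v(z)},\qquad v(z)=\log|z|+\lambda u_\alpha(z).
$$

The function $v$ vanishes on the interior of $\Gamma_\alpha$ and extends smoothly across it. By Eq. (S4), its outward derivative at $z=1$ is positive. Hence $v<0$ at all points of the open disc near $1$.

Take a short fixed subarc of $\Gamma_\alpha$ centered at $1$, of length $\ell$. By Eq. (S5), the integral of $z^\tau a(z)\,dz/(\mathrm iz)$ along it has real part at least $(1-2\epsilon)\ell$. By Cauchy's theorem, this equals the integral along the chord with the same endpoints. The chord integral tends to zero by dominated convergence, because $v<0$ on the open chord. This contradiction proves the lower bound. ∎
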